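\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,mathpazo}
\usepackage[most]{tcolorbox}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtcolorbox{insight}[1]{enhanced,breakable,colback=black!3,colframe=black,boxrule=0.8pt,
  coltitle=black,title={\textsc{#1}},attach title to upper={\par\medskip}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{How Many Meters Does It Take\\ to Deter a Cartel of Prosumers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
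\maketitle

\begin{abstract}
\noindent Prosumers can profit from under-reporting their day-ahead demand. Koumpis, Kar, Tassiulas and Zampetakis counter this with a penalty designed for an operator who sees the reports and one aggregate measurement. We ask how many measurements are needed when the proceeds of the penalty go back to the $n$ participants and any $k<n$ of them may collude. The operator receives $m$ continuous statistics of the individual imbalances. These are fixed in advance, are read without error, and include the total. Honest groups must be charged zero in expectation, whatever their demands. Put $r=\lceil n/k\rceil$ and
\[
m_0=\max\big\{k+1,\ \lceil n/(r-1)\rceil-1\big\}.
\]
We show that $m_0$ linear statistics always suffice to deter under-reporting. If demands are independent and the unmodified market is manipulable, then $k$ statistics never suffice, and $m_0$ is the exact minimum whenever $n>k\lceil k/2\rceil$ or $r$ is a prime power. The arithmetic condition cannot be removed. For every $r$ that is not a prime power, with $n=rk$ and $k$ large, polynomial statistics save a constant fraction of $m_0$. The first such case is a cartel of one sixth of the participants. The proofs connect the settlement problem to topological Tverberg theorems and their counterexamples.
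\end{abstract}

\tableofcontents

\section{Introduction}

Each delivery hour in an electricity market ends with a bill. The \emph{transmission system operator} (TSO) reads the meters and works out how far every participant strayed from her schedule. The operator of the \emph{day-ahead market}, who collected the demand reports behind that schedule, does not see these figures. They are confidential, and only their total reaches him.
\smallskip

\citet{KKTZ} explain why this matters. A \emph{prosumer}, who buys day-ahead and also owns balancing generation, can report less than she needs, raise the real-time price, and collect the rent on her plants. They design a scoring-rule penalty that respects the day-ahead operator's limited information, and they set three objectives for it: truthful reports, no expected charge for honest participants, and a balanced budget. The first two are met approximately. The third is met by paying the penalties into a neutrality account.
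\smallskip

They mention two further facts that do not enter their incentive analysis. Regulation requires the balance of that account to be passed on to network users, and prosumers typically reach the market through aggregators, which act for several parties at once. Taken together, these facts mean that a fine on one member of a group may come back as a rebate to another. The operator must then know enough about the origin of an imbalance to move money away from the group that caused it. Individual meter data would do, but they are what the rules protect. This leads to our question.
\begin{quote}
\itshape How many aggregate statistics of the individual imbalances must the day-ahead operator receive, if a self-financing penalty is to deter every cartel of $k$ participants out of $n$?
\end{quote}

\subsection{Our Contributions}

Section~\ref{sec:model} sets up the model. The TSO discloses $m$ continuous functions of the individual imbalances, fixed in advance and including their total. We call a settlement \emph{secure} if it is budget balanced, charges honest groups zero in expectation, and leaves no group of at most $k$ participants a profitable under-report. The least $m$ that admits a secure settlement is $m^\star(n,k)$. Section~\ref{sec:incentives} reduces the incentive question to geometry, Section~\ref{sec:design} proves the theorems, and Section~\ref{sec:numbers} evaluates them on an example. Throughout, $1\le k<n$ and
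\begin{equation}\label{eq:parameters}
r=\lceil n/k\rceil,\qquad q=r-1,\qquad Z=\lceil n/q\rceil,\qquad m_0=\max\{k+1,\,Z-1\}.
\end{equation}
Thus $q$ is the largest integer with $qk<n$, and $Z\ge k+1$.

\paragraph*{Theoretical Contributions}
The upper bounds below need no prior. The lower bounds assume independent demands and a manipulable market, meaning that a certain prosumer gain $\gamma^\star$ is positive (Assumption~\ref{as:manip}).
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Zonal disclosure suffices} (Theorem~\ref{thm:zones}). With $m_0$ linear statistics all three objectives hold exactly. No money moves when everyone is honest.

\item \textbf{$k$ statistics never suffice} (Theorem~\ref{thm:k}). For every $n$ and every continuous rule with $m\le k$, the residual gain and the largest absolute expected charge of an honest group add up to at least $\gamma^\star$.

\item \textbf{The exact number} (Theorem~\ref{thm:exact}). The same holds for all $m<m_0$, so that $m^\star=m_0$, if $n>k\lceil k/2\rceil$ or if $r$ is a prime power. For any other $r$ it holds when $n$ is large and $k/n$ is close enough to $1/q$.

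\item \textbf{Polynomial statistics beat zones beyond prime powers} (Theorem~\ref{thm:poly} and Corollary~\ref{cor:iff}). If $r$ is not a prime power, then $m^\star\le k+\lceil (k+2)/r\rceil$. Consequently $m^\star=m_0$ for all $(n,k)$ with $\lceil n/k\rceil=r$ if and only if $r$ is a prime power.

\item \textbf{Over-reporting} (Theorem~\ref{thm:two}). Suppose that members may also over-report, that arbitrarily small manipulations pay, and that demands are bounded away from zero. Then exactly $Z$ \emph{linear} statistics are needed, for all $n$ and $k$.
\end{enumerate}
We do not determine $m^\star$ for every pair $(n,k)$ with $r$ not a prime power.

\subsection{Related Work}

Three lines of work bear on the question: \emph{(i)} imbalance settlement, \emph{(ii)} budget balance in teams, and \emph{(iii)} Tverberg theory.

\paragraph*{Imbalance Settlement.}
The market, the information constraint and the three objectives come from \citet{KKTZ}, who treat unilateral deviations and a single aggregate. \citet{SMR} obtain truthful reports from producers with two-stage VCG payments, and list exposure to collusion among the limitations of their mechanism. \citet{EK} study how price-taking consumers should share the cost of a pooled imbalance. In these papers the operator's information is given. Here it is the object of design.

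\paragraph*{Budget Balance in Teams.}
\citet{Holmstrom} showed that partners who observe only total output cannot combine efficiency with budget balance. The case $k=m=1$ of Theorem~\ref{thm:k} is his argument. \citet{EswaranKotwal} observed that an outside recipient of the fines has a reason to collude. The device of fining suspects and paying the others is due to \citet{LegrosMatthews}, and \citet{RahmanObara} give identifiability conditions for a fixed monitoring technology. Balanced families go back to \citet{Bondareva} and \citet{Shapley}. Measuring information by dimension, under a continuity requirement, follows \citet{MountReiter}. \citet{Vaccari} asks a related minimal-information question for efficient trade.

The closest result is that of \citet{Battaglini}. For $r$ partners whose actions have total dimension $n$, and a \emph{generic} $m$-dimensional output, an efficient budget-balanced scheme exists if and only if $m>n/(r-1)$. This ratio is the $n/q$ of \eqref{eq:parameters}. A generic count does not constrain a designer, however. Against a fixed partition into groups, two well-chosen statistics are enough: the total, and the total of one group. We allow every continuous rule and all overlapping cartels. For $n=rk$ we find that the generic count is a true barrier, up to an additive constant, exactly when $r$ is a prime power.

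\paragraph*{Tverberg Theory.}
We use three results as black boxes. They are the topological version of the theorem of \citet{Tverberg}, the colored theorem of \citet{BMZ}, and a counterexample of \citet{AKS}. The last builds on \citet{Ozaydin} and \citet{MW}, and strengthens the counterexamples of \citet{Frick}. We restrict dimensions of faces by the constraint method of \citet{Gromov} and \citet{BFZ}. Proposition~\ref{prop:balanced} is a fractional Tverberg theorem without a prime power hypothesis, which we derive from the colored theorem. The corresponding statement for partitions is studied by \citet{FrickSoberon}, and we do not use it.

\section{Institutional Background and Model}\label{sec:model}

\subsection{Key Actors and Terms}

For a vector $x$ and a set $S$ we write $x(S)=\sum_{i\in S}x_i$. A vector is \emph{$k$-sparse} if it has at most $k$ nonzero entries.

\begin{description}
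\item[Participants.] The demand side is $I=\{1,\dots,n\}$. Participant $i$ has value $v_i$ and private demand $d_i\ge0$. Demands are independent, with joint law $P$ and finite means. Point masses are allowed.

\item[Supply stacks.] The day-ahead and real-time prices are public nondecreasing step functions $c$ and $\bar c$, extended as constants beyond their ends. Real-time unit $l$ has cost $\bar c_l$ and capacity $\bar g_l$.

\item[Prosumers.] Participant $i$ owns a share $\alpha_{il}\ge0$ of unit $l$, where $\sum_i\alpha_{il}\le1$. The operator does not know $\alpha$. At imbalance $\rho$, her rent and the rent of the whole stack are
\[
w_i(\rho)=\sum_l\alpha_{il}\,\bar g_l\,[\bar c(\rho)-\bar c_l]_+,\qquad W(\rho)=\sum_l\bar g_l\,[\bar c(\rho)-\bar c_l]_+ .
\]

\item[Cartels.] A cartel is a set $S\subseteq I$ with $1\le|S|\le k$. Its members know each other's demands, can make side payments, and maximize the sum of their utilities.
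\end{description}

\subsection{Institutional Sequence: From Reports to Rebates}

\textbf{Reports.} Participant $i$ reports $x_i=d_i-\delta_i$, where $0\le\delta_i\le d_i$. As under the certain-allocation assumption of \citet{KKTZ}, all reports are served, at the price $c(x(I))$.
\smallskip

\noindent\textbf{Balancing.} The system imbalance is $\rho=\rho_0+\delta(I)$. The background imbalance $\rho_0$ is independent of the demands. Each participant buys her shortfall in real time, so her utility before any penalty is
\[
v_id_i-c(x(I))\,x_i-\bar c(\rho)\,\delta_i+w_i(\rho).
\]
\textbf{Disclosure.} The TSO learns $\delta$ and passes a summary $y$ to the day-ahead operator.
\smallskip

\noindent\textbf{Settlement.} The operator charges participant $i$ the amount $\Pi_i(x,\rho,y)$. Negative charges are rebates.

\subsection{Disclosure Rules and Objectives}

\begin{definition}[Disclosure rule]
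A disclosure rule of dimension $m$ is a publicly known continuous map $\Phi:\R^n_{\ge0}\to\R^m$ with $\Phi_1(\delta)=\delta(I)$. The operator receives $y=\Phi(\delta)$.
\end{definition}

\noindent With $m=1$ the operator knows at least as much about the delivery hour as in \citet{KKTZ}. Write $\Pi_S=\sum_{i\in S}\Pi_i$, and let $G_S$ be the change in the total utility of $S$, before penalties, when it deviates by $\delta$ and the others are honest. We consider settlements for which the expectations below exist and $\Pi_i(d,\rho_0+y_1,y)$ is integrable for each $y$.

\begin{definition}[Secure settlement]\label{def:secure}
The pair $(\Phi,\Pi)$ is $(\varepsilon,\tau)$-secure if $\sum_i\Pi_i=0$ identically and if, for every ownership $\alpha$, cartel $S$, demands $d_S\in\R^S_{\ge0}$ and feasible deviation $\delta$ supported on $S$,
\begin{align}
\E\big[G_S-\Pi_S(d-\delta,\rho,\Phi(\delta))+\Pi_S(d,\rho_0,\Phi(0))\big]&\le\varepsilon,\label{eq:ic}\\
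\big|\E\,\Pi_S(d,\rho_0,\Phi(0))\big|&\le\tau.\label{eq:tax}
\end{align}
Expectations are over $d_{I\setminus S}$ and $\rho_0$. Secure means $(0,0)$-secure, and $m^\star(n,k)$ is the least dimension of a secure pair.
\end{definition}

\noindent For $k=1$, condition \eqref{eq:ic} is $\varepsilon$-Bayesian incentive compatibility, and \eqref{eq:tax} with $\tau=0$ is the tax-free target of \citet{KKTZ}. The budget condition says that the neutrality account is paid back to the participants in $I$.

\section{Incentives}\label{sec:incentives}

\subsection{The Gain of a Cartel}

Let $s=\delta(I)$. Subtracting the honest utilities from the utilities after the deviation gives
\begin{equation}\label{eq:gain}
\begin{aligned}
G_S={}&\big[c(x(I)+s)-c(x(I))\big]\,x(S)+s\,\big[c(x(I)+s)-\bar c(\rho)\big]\\
&+\sum_{i\in S}\big[w_i(\rho)-w_i(\rho-s)\big].
\end{aligned}
\end{equation}
Every unit's rent is nondecreasing in $\rho$. Hence $G_S\le\Gamma$, where
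\[
\Gamma=\big|c(x(I)+s)-c(x(I))\big|\,x(I)+|s|\,\big|c(x(I)+s)-\bar c(\rho)\big|+\big|W(\rho)-W(\rho-s)\big| .
\]
The operator can compute $\Gamma$, and $\Gamma=0$ when $s=0$. For the lower bounds, define
\[
\gamma(s)=\E\big[W(\rho_0+s)-W(\rho_0)\big]-s\,\E\big[\bar c(\rho_0+s)-c(d(I))\big],\qquad \gamma^\star=\sup_{s>0}\gamma(s).
\]
Here $\gamma(s)$ is the extra rent created by withholding $s$ units, less the premium for buying them in real time.

\begin{assumption}[Manipulable market]\label{as:manip}
$\gamma^\star>0$.
\end{assumption}

\noindent This is the effect behind Theorem~2 of \citet{KKTZ}. Section~\ref{sec:numbers} gives an example.

\subsection{Suspects}

The operator need not identify the cartel. A short list containing one of its members is enough.

\begin{lemma}[Short lists deter]\label{lem:list}
Suppose that for each $y$ with $y_1\ne0$ there is a set $H(y)$ of at most $q$ participants that meets the support of every $k$-sparse $\delta$ with $\Phi(\delta)=y$. Set $\Pi=0$ if $y_1=0$, and otherwise
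\[
\Pi_i=\frac{n\,\Gamma}{n-qk}\left(\mathbf 1[i\in H(y)]-\frac{|H(y)|}{n}\right).
\]
Then $(\Phi,\Pi)$ is secure. Conditions \eqref{eq:ic} and \eqref{eq:tax} even hold for each realization of $(d,\rho_0)$.
\end{lemma}

\begin{proof}
The charges sum to zero and vanish under honest reports. If $s=0$, then $G_S=0$. If $s\neq0$, then $S$ meets $H(y)$, so
\[
\Pi_S\ge\frac{n\,\Gamma}{n-qk}\Big(1-\frac{kq}{n}\Big)=\Gamma\ge G_S.\qedhere
\]
\end{proof}

\subsection{Cartels That Cannot Be Told Apart}

Sets $S_a\subseteq I$ with weights $\lambda_a\ge0$ form a \emph{balanced family} if $\sum_{a:\,i\in S_a}\lambda_a=1$ for every $i\in I$. A partition with unit weights is the simplest example.

\begin{lemma}[Balanced families defeat every settlement]\label{lem:balanced}
Let $(S_a,\lambda_a)$ be a balanced family of cartels. Suppose that there are deviations $\delta^a\ge0$, supported on $S_a$, with a common disclosure $y=\Phi(\delta^a)$ and $s=y_1>0$. If $(\Phi,\Pi)$ is $(\varepsilon,\tau)$-secure, then $\varepsilon+\tau\ge\gamma(s)$.
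\end{lemma}

\begin{proof}
Draw $X\sim P$ independently of $\rho_0$, and put $t_i=\E\,\Pi_i(X,\rho_0+s,y)$. Budget balance gives $t(I)=0$.

Fix $a$ and let one member of $S_a$ own the whole stack. Give the members the demands $X_i+\delta^a_i$ and the outsiders the demands $X_i$. When the cartel deviates by $\delta^a$, the operator sees $(X,\rho_0+s,y)$. Combine \eqref{eq:ic} with \eqref{eq:tax} and average over $X_{S_a}$. This yields
\[
t(S_a)\ \ge\ \E\,G_{S_a}-\varepsilon-\tau\ \ge\ \gamma(s)-\varepsilon-\tau,
\]
where the second step uses \eqref{eq:gain} and the monotonicity of $c$. Finally, $\sum_a\lambda_a\,t(S_a)=t(I)=0$, so some $t(S_a)$ is nonpositive.
\end{proof}

\noindent The proof uses only demands of the form $X_i+\delta_i^a$. They lie in the support of the prior whenever each demand is supported on a half-line.

\begin{remark}[Public ownership]\label{rem:public}
Suppose instead that $\alpha$ is fixed and known, and that the participants own the whole stack between them. Rents add up over a balanced family. So if $\sum_a\lambda_a\le r$, the weighted sum of the inequalities $t(S_a)\ge\E\,G_{S_a}-\varepsilon-\tau$ gives
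\[
\varepsilon+\tau\ \ge\ \tfrac1r\,\E\big[W(\rho_0+s)-W(\rho_0)\big]-s\,\E\big[\bar c(\rho_0+s)-c(d(I))\big].
\]
Every family constructed below has total weight at most $r$. The dimension bounds of Theorems~\ref{thm:k} and~\ref{thm:exact} therefore survive public ownership whenever the right side is positive for some $s$.
\end{remark}

\section{Mechanism Design}\label{sec:design}

\subsection{Zonal Disclosure}

\begin{theorem}[Zonal disclosure suffices]\label{thm:zones}
For all $1\le k<n$ there is a secure pair whose disclosure rule is linear and has dimension $m_0$. The pair does not depend on the laws of $d$ and $\rho_0$, and it charges nothing when all reports are honest.
\end{theorem}

\begin{insight}{Why zones work}
A zone that is out of balance contains a member of the cartel. Everyone in that zone pays the same fine, and the proceeds are spread over the market. The cartel pays at least one fine and recovers at most $k/n$ of $q$ fines, which is less than one.
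\end{insight}

\begin{proof}
Partition $I$ into $Z$ zones of at most $q$ participants each. If the operator can recover the zone totals of a $k$-sparse $\delta$, he may take $H(y)$ to be a zone with nonzero total, and Lemma~\ref{lem:list} applies.

If $Z=k+1$, then $m_0=Z$. Disclose $\delta(I)$ and all but one of the zone totals.

If $Z\ge k+2$, put $m=m_0=Z-1$ and call the zone totals $z_0,\dots,z_m$. The numbers $z'_a=z_a+z_0/m$, for $1\le a\le m$, sum to $\delta(I)$. Disclose $\delta(I)$ and $z'_1,\dots,z'_{m-1}$, which also determines $z'_m$. The totals are nonnegative, and one of $z_1,\dots,z_m$ vanishes because $k<m$. Hence $z_0=m\min_az'_a$, and the other totals follow.
\end{proof}

\begin{remark}[Metering errors]\label{rem:noise}
Suppose that all $Z$ zone totals are read with mean-zero errors, and that $\E\,G_S\le L\,\delta(I)$ for every under-report. Let $\hat z_i$ be the reading of the zone that contains $i$, and charge
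\[
\Pi_i=\frac{nL}{n-qk}\Big(\hat z_i-\frac{\hat z(I)}{n}\Big).
\]
These charges sum to zero and have mean zero under honesty. Since $\E\,\hat z(S)\ge s$ and $\E\,\hat z(I)\le qs$, a cartel pays at least $Ls$ in expectation. So $Z\le m_0+1$ noisy meters also meet all three objectives.
\end{remark}

\subsection{Coincidences of Continuous Statistics}

For a finite set $V$, let $\Delta_V$ be the simplex of probability vectors on $V$. For $S\subseteq V$ we regard $\Delta_S$ as a face of $\Delta_V$. We say that a map $f$ on $\Delta_V$ \emph{confounds} the sets $S_a$ if the images $f(\Delta_{S_a})$ have a common point. Enlarging the sets preserves this property.

\begin{proposition}[Known Tverberg-type results]\label{prop:known}
Let $e\ge1$ and $r\ge2$.
\begin{enumerate}[label=(\roman*)]
\item \textup{\citep{BSS,Ozaydin,Volovikov}.} If $r$ is a prime power and $|V|\ge(r-1)(e+1)+1$, every continuous map $\Delta_V\to\R^e$ takes a common value at $r$ points with pairwise disjoint supports.
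\item \textup{\citep[Theorem~2.1]{BMZ}.} Let $p$ be prime and $|V|=(p-1)(e+1)+1$. Color $V$ so that no color is used more than $p-1$ times. Then every continuous map $\Delta_V\to\R^e$ takes a common value at $p$ points with pairwise disjoint supports, none of which repeats a color.
\item \textup{\citep[Theorem~4 of the preprint]{AKS}.} If $r$ is not a prime power, every finite simplicial complex of dimension $\kappa$ has a continuous map to $\R^{\kappa+\lceil(\kappa+3)/r\rceil}$ under which no $r$ pairwise disjoint faces have a common image point.
\end{enumerate}
\end{proposition}

\noindent We also need a standard general position argument, in the following form.

\begin{lemma}[General position]\label{lem:generic}
Let $e\ge0$ and $N\ge1$. Every continuous map $\Delta_V\to\R^e$ is a uniform limit of polynomial maps $g$ with the following property. If $g$ takes a common value at $\nu\le N$ distinct points $u^1,\dots,u^\nu$, then
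\begin{equation}\label{eq:generic}
\sum_{a=1}^{\nu}\big(e+1-|\supp u^a|\big)\le e .
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:generic} is automatic if $e=0$ or $\nu\le1$. Let $\mathcal P$ be the space of polynomial maps $\R^V\to\R^e$ of degree at most $N'$, where $N'\ge N$. Fix supports $\sigma_1,\dots,\sigma_\nu$ that violate \eqref{eq:generic}. The tuples of distinct points with these supports form a manifold $U$ of dimension $\sum_a(|\sigma_a|-1)<(\nu-1)e$.

Maps in $\mathcal P$ can take arbitrary values at $\nu$ distinct points. Hence
\[
(g,u)\longmapsto\big(g(u^a)-g(u^1)\big)_{a=2}^{\nu}
\]
is a submersion from $\mathcal P\times U$ to $\R^{(\nu-1)e}$. Its zero set is a manifold of dimension less than $\dim\mathcal P$, so it projects to a null subset of $\mathcal P$. There are finitely many choices of supports. Thus almost every $g\in\mathcal P$ has the property, and the Weierstrass theorem completes the proof.
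\end{proof}

\noindent Lemma~\ref{lem:balanced} asks for a balanced family, which is less than a partition. This slack lets us replace each participant by many clones and work with a prime of our choice.

\begin{proposition}[Balanced Tverberg theorem]\label{prop:balanced}
For all $1\le k<n$, every continuous map $f:\Delta_I\to\R^{k-1}$ confounds a balanced family of sets of size at most $k$, with total weight $n/k$.
\end{proposition}

\begin{proof}
For $k=1$ take the singletons. Let $k\ge2$.
\smallskip

\noindent\emph{Step 1: Clones.} Take a prime $p$, a set $V$ of size $(p-1)k+1$, and a map $\pi:V\to I$ whose fibers differ in size by at most one. Since $k<n$, the fibers have at most $p-1$ elements once $p$ is large. Use them as color classes. Let $F:\Delta_V\to\R^{k-1}$ be the composition of $f$ with the affine map $\Delta_V\to\Delta_I$ induced by $\pi$.
\smallskip

\noindent\emph{Step 2: A partition of the clones.} Approximate $F$ by a map $g$ from Lemma~\ref{lem:generic}, with $N=p$. Proposition~\ref{prop:known}(ii) gives $p$ points with a common image under $g$. Their supports $\sigma_1,\dots,\sigma_p$ are disjoint, and $\pi$ is injective on each. Use disjointness, and apply \eqref{eq:generic} to those points with $|\sigma_a|<k$:
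\[
k-1=pk-|V|\ \le\ \sum_a\big(k-|\sigma_a|\big)\ \le\ \sum_a\big[k-|\sigma_a|\big]_+\ \le\ k-1 .
\]
Equality holds throughout. So the $\sigma_a$ partition $V$, and none has more than $k$ elements.
\smallskip

\noindent\emph{Step 3: Removing the approximation.} Let $g\to F$ along a sequence. One partition occurs infinitely often, and by compactness $F$ confounds it. Therefore $f$ confounds the sets $S_a=\pi(\sigma_a)$. Participant $i$ belongs to $S_a$ for exactly $|\pi^{-1}(i)|$ indices $a$.
\smallskip

\noindent\emph{Step 4: Large primes.} Give each $S_a$ the weight $n/(pk)$, adding the weights of repeated sets. The total weight is $n/k$. The weight covering $i$ is $n|\pi^{-1}(i)|/(pk)$, which tends to $1$ as $p\to\infty$. There are finitely many families of subsets of $I$, so one of them occurs for infinitely many primes. Any limit point of its weights balances it.
\end{proof}

\subsection{Lower Bounds}

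For a disclosure rule $\Phi$ of dimension $m$ and a total $s>0$, define
\[
f_s:\Delta_I\to\R^{m-1},\qquad f_s(u)=\big(\Phi_2(su),\dots,\Phi_m(su)\big).
\]
If $f_s$ confounds a balanced family of cartels, Lemma~\ref{lem:balanced} gives $\varepsilon+\tau\ge\gamma(s)$. We may always increase $m$ by appending zero coordinates to $\Phi$.

\begin{theorem}[$k$ statistics never suffice]\label{thm:k}
Let demands be independent and $1\le k<n$. Every $(\varepsilon,\tau)$-secure pair of dimension $m\le k$ satisfies $\varepsilon+\tau\ge\gamma^\star$. Under Assumption~\ref{as:manip}, $m^\star(n,k)\ge k+1$.
\end{theorem}

\begin{insight}{Nobody is left to receive the fine}
With $k$ statistics, some reading can be produced by several cartels that cover the market evenly. The charges levied at that reading sum to zero. So at least one of these cartels pays nothing on balance, however large the fines are.
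\end{insight}

\begin{proof}
Take $m=k$ and apply Proposition~\ref{prop:balanced} to $f_s$, for every $s>0$.
\end{proof}

\begin{theorem}[The exact number of statistics]\label{thm:exact}
Let demands be independent, and suppose that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $Z\le k+2$, as is the case whenever $n>k\lceil k/2\rceil$;
\item $r$ is a prime power;
\item $k\ge jn/p+2p$ for some prime of the form $p=jq+1$.
\end{enumerate}
Then every $(\varepsilon,\tau)$-secure pair of dimension $m<m_0$ satisfies $\varepsilon+\tau\ge\gamma^\star$. Under Assumption~\ref{as:manip},
\[
m^\star(n,k)=\max\left\{k+1,\ \left\lceil\frac{n}{\lceil n/k\rceil-1}\right\rceil-1\right\}.
\]
\end{theorem}

\noindent By Dirichlet's theorem there is a prime $p=jq+1$ for every $q$, and $j/p<1/q$. So for each $r$ and large $n$, case (c) covers an upper portion of the range $n/r\le k<n/q$. For $r=6$ it covers $2n/11+22\le k<n/5$.

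\begin{insight}{A staircase}
Against small cartels, each additional member costs one more statistic. Against large cartels the requirement rises in jumps, at the points where the zones have to shrink. Once half of the market can collude, at least $n-1$ statistics are needed.
\end{insight}

\begin{proof}
\textbf{Case (a).} Here $m_0=k+1$, so Theorem~\ref{thm:k} applies. If $n>k\lceil k/2\rceil$, then $2q\ge k$. Hence $n\le(q+1)k\le q(k+2)$, that is, $Z\le k+2$.
\smallskip

In the other two cases we may assume $Z\ge k+3$ and $m=m_0-1=Z-2$. Then
\begin{equation}\label{eq:range}
q(m+1)+1\ \le\ n\ \le\ q(m+2).
\end{equation}
Fix $s>0$. We show that $f_s$ confounds a balanced family of cartels.
\smallskip

\noindent\textbf{Case (b).} The geometric input is the generalized van Kampen--Flores theorem \citep{Sarkaria,VolovikovVKF}, whose derivation we recall from \citet{BFZ}. Let $\psi(u)$ be the distance from $u$ to the set of $k$-sparse points of $\Delta_I$. By \eqref{eq:range} and Proposition~\ref{prop:known}(i), the map $(f_s,\psi):\Delta_I\to\R^m$ takes a common value at $r$ points with disjoint supports. One support has size at most $n/r\le k$. So $\psi$ vanishes at all $r$ points, and all of them are $k$-sparse. Since $rk\ge n$, their supports extend to a partition of $I$ into $r$ cartels.
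\smallskip

\noindent\textbf{Case (c).} Make $j$ clones of every participant and color each clone by its original. No color is used more than $j\le p-1$ times. By \eqref{eq:range} we can select a set $V$ of exactly $(p-1)(m+1)+1$ clones. Define $\pi$ and $F$ from $f_s$ as in the proof of Proposition~\ref{prop:balanced}. Let $\psi$ be the distance to the set of $\lfloor|V|/p\rfloor$-sparse points of $\Delta_V$.

Approximate $F$ by a map $g$ from Lemma~\ref{lem:generic}, with $e=m-1$ and $N=p$. Apply Proposition~\ref{prop:known}(ii) to $(g,\psi)$, obtaining supports $\sigma_1,\dots,\sigma_p$. The counting argument of case (b) and inequality \eqref{eq:generic} give, respectively,
\[
|\sigma_a|\le\frac{|V|}{p}\le\frac{jn}{p}\quad\text{for all }a,\qquad\sum_a|\sigma_a|\ge(p-1)m+1 .
\]
Letting $g\to F$ as before, we may assume that $f_s$ confounds the sets $S_a=\pi(\sigma_a)$, which have the same sizes as the $\sigma_a$.

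Each participant lies in at most $j$ of these $p$ sets. By \eqref{eq:range}, the number of memberships needed to bring everyone up to $j$ is
\[
jn-\sum_a|S_a|\ \le\ (p-1)(m+2)-(p-1)m-1\ <\ 2p .
\]
Supply them one at a time, always adding a participant to a set that does not yet contain her. This is possible because $j<p$. The enlarged sets have size at most $jn/p+2p\le k$, and the weights $1/j$ balance them.
\smallskip

In all cases Theorem~\ref{thm:zones} provides the matching upper bound.
\end{proof}

\subsection{Polynomial Disclosure Beyond Prime Powers}

Nothing in the market refers to the factorization of $r$. Even so, the hypothesis in Theorem~\ref{thm:exact}(b) is needed.

\begin{theorem}[Polynomial disclosure]\label{thm:poly}
If $r=\lceil n/k\rceil$ is not a prime power, there is a secure pair whose disclosure rule is polynomial and has dimension $k+\lceil(k+2)/r\rceil$. The pair does not depend on the laws of $d$ and $\rho_0$, and it charges nothing when all reports are honest.
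\end{theorem}

\begin{insight}{Two explanations share a culprit}
In this dimension a reading has at most $r$ explanations, whereas the operator can afford only $r-1$ suspects. If $r$ is not a prime power, the statistics can be chosen so that among any $r$ explanations two have a participant in common. She serves as the suspect for both.
\end{insight}

\begin{proof}
The $k$-sparse points of $\Delta_I$ form a complex $K$ of dimension $k-1$. Put $e=k-1+\lceil(k+2)/r\rceil$.
\smallskip

\noindent\emph{Step 1: No $r$ disjoint explanations.} Proposition~\ref{prop:known}(iii) gives a continuous map $K\to\R^e$ that never takes a common value at $r$ points with pairwise disjoint supports. Such $r$-tuples form a compact set, so the property survives small uniform perturbations. Extend the map continuously to $\Delta_I$. Then replace it by a sufficiently close polynomial map $g$ from Lemma~\ref{lem:generic}, with $N=r+1$.
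\smallskip

\noindent\emph{Step 2: At most $r$ explanations.} If $g$ took a common value at $r+1$ distinct points of $K$, then \eqref{eq:generic} would give $(r+1)(e+1-k)\le e$. This says $r\lceil(k+2)/r\rceil\le k-1$, which is false.
\smallskip

\noindent\emph{Step 3: The list.} Consider a fiber of $g$ in $K$. If it has at most $r-1$ points, choose one participant from each support. If it has $r$ points, two supports intersect by Step~1. Choose a participant in that intersection and one from each other support. In both cases at most $q=r-1$ participants meet all the supports.
\smallskip

\noindent\emph{Step 4: The rule.} With $s=\delta(I)$, set
\[
\Phi(\delta)=\big(s,\ s^{1+\deg g}\,g(\delta/s)\big).
\]
This is a polynomial map of dimension $e+1$. For $s>0$ it determines $g(\delta/s)$, so Lemma~\ref{lem:list} applies.
\end{proof}

\begin{corollary}[The prime power dichotomy]\label{cor:iff}
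Fix $r\ge2$, and consider markets with independent demands that satisfy Assumption~\ref{as:manip}. Then $m^\star(n,k)=m_0$ for all $(n,k)$ with $\lceil n/k\rceil=r$ if and only if $r$ is a prime power. If $r$ is not a prime power, then along $n=rk$,
\[
\limsup_{k\to\infty}\ \frac{m^\star}{m_0}\ \le\ 1-\frac1{r^2}.
\]
\end{corollary}

\begin{proof}
For prime powers use Theorem~\ref{thm:exact}(b). Otherwise, along $n=rk$ we have $m_0\ge kr/(r-1)-1$, while Theorem~\ref{thm:poly} gives $m^\star\le k(r+1)/r+2$.
\end{proof}

\subsection{Over-Reporting}

A cartel may try to cover its tracks by having some members over-report. In the \emph{two-sided model}, every $\delta$ with $d-\delta\ge0$ is feasible and $\Phi$ is defined on $\R^n$. Formula \eqref{eq:gain} and Lemma~\ref{lem:list} are unchanged. The proof of Lemma~\ref{lem:balanced} applies to signed deviations, provided that $X+\delta^a\ge0$ almost surely.

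\begin{theorem}[Two-sided deviations]\label{thm:two}
In the two-sided model, let demands be independent and bounded away from zero, and let $\gamma(s)>0$ for arbitrarily small $s>0$. For all $1\le k<n$, the least dimension of a secure pair with a linear disclosure rule is $Z$. If $r$ is not a prime power, there is a secure pair with a polynomial rule of dimension $k+\lceil(k+2)/r\rceil+1$.
\end{theorem}

\noindent So in this model linear rules obey one formula for every $r$, and nonlinear rules can be strictly better. The lower bound rests on a Tverberg theorem for affine hulls with parts of bounded size.

\begin{lemma}[Affine hulls]\label{lem:affine}
Let $b_1,\dots,b_n\in\R^m$ have first coordinate $1$, and let $n\ge qm+1$. Then there are $r$ disjoint subsets of $I$, each of size at most $k$, such that the affine hulls of the corresponding vectors have a common point.
\end{lemma}

\begin{proof}
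\emph{Step 1: A minimal subset.} Let $T\subseteq I$ be minimal with $|T|>q\rank(T)$, where ranks refer to the vectors $b_i$. Put $R=\rank(T)$ and fix $i_0\in T$. By minimality $|T|=qR+1$, and every $T'\subseteq T\setminus\{i_0\}$ has $|T'|\le q\rank(T')$. By a theorem of \citet{Horn}, this last condition means that $T\setminus\{i_0\}$ splits into $q$ linearly independent sets $B_1,\dots,B_q$. Each of them must have $R$ elements. Choose coordinates on the span of $T$ so that $b_i=(1,b_i')$ with $b_i'\in\R^{R-1}$.
\smallskip

\noindent\emph{Step 2: A square system.} For an ordered partition $\mathcal A=(A_1,\dots,A_r)$ of $T$, consider the equations
\[
\sum_{i\in A_a}u_i\,(1,b_i')-(0,\eta)=(1,0),\qquad a=1,\dots,r,
\]
in the unknowns $u\in\R^T$ and $\eta\in\R^{R-1}$. There are $rR$ equations, in $r$ blocks, and $rR$ unknowns. Let $M(\mathcal A)$ be the coefficient matrix, with the unknowns in a fixed order. If it is nonsingular, the $r$ affine hulls contain $(1,\eta)$. In that case also $|A_a|\le R$ for all $a$, because the columns of $A_a$ vanish outside one block.

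The matrix of $(B_1,\dots,B_q,\{i_0\})$ is nonsingular. Indeed, in the homogeneous system the last block forces $u_{i_0}=0$ and $\eta=0$, and the other blocks then force $u=0$.
\smallskip

\noindent\emph{Step 3: An exchange identity.} For $i\in A_1$, let $\mathcal A^i$ be obtained by moving $i$ to $A_2$. We claim that
\begin{equation}\label{eq:exchange}
\sum_{i\in A_1}\det M(\mathcal A^i)=-\big(R-|A_2|\big)\det M(\mathcal A).
\end{equation}
Add $t$ times the first block of rows to the second. The determinant does not change, and the operation has two effects.

First, each column $i\in A_1$ gains $t$ times column $i$ of $M(\mathcal A^i)$. This contributes the left side of \eqref{eq:exchange} to the derivative at $t=0$.

Second, the entries of the $\eta$-columns in the second block are multiplied by $1+t$. On its own, this is the same as multiplying the $R$ rows of that block by $1+t$ and dividing the columns of $A_2$ by $1+t$. It contributes $(R-|A_2|)\det M(\mathcal A)$ to the derivative.

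The two contributions sum to zero, which proves \eqref{eq:exchange}. The same holds for any two parts.
\smallskip

\noindent\emph{Step 4: Levelling.} Suppose that $M(\mathcal A)$ is nonsingular and that some part, say $A_1$, has more than $k$ elements. Since $|T|\le rk$, another part, say $A_2$, has fewer than $k$. Then $|A_2|<|A_1|\le R$, so by \eqref{eq:exchange} some $M(\mathcal A^i)$ is nonsingular. This move lowers $\sum_a[|A_a|-k]_+$. Repeat until all parts have size at most $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Disclose $\delta(I)$ and all but one of the $Z$ zone totals. If $\delta(I)\ne0$, some zone total is nonzero, and Lemma~\ref{lem:list} applies.

Conversely, let $\Phi(\delta)=\sum_i\delta_ib_i$ have dimension $m\le Z-1$, so that $n\ge qm+1$. Lemma~\ref{lem:affine} gives $k$-sparse vectors $u^1,\dots,u^r$ with disjoint supports, total $1$ and a common image. Extend their supports to a partition of $I$ into $r$ cartels. Choose $s$ with $\gamma(s)>0$, small enough that $X+su^a\ge0$ almost surely for every $a$. Lemma~\ref{lem:balanced} with $\delta^a=su^a$ shows that no settlement is secure.

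For the last claim, disclose $\delta(I)$ together with $\Phi(\delta_1^2,\dots,\delta_n^2)$, where $\Phi$ is now the rule of Theorem~\ref{thm:poly}. Squaring preserves supports, so the same lists work.
\end{proof}

\section{Numerical Illustration}\label{sec:numbers}

The figures in this section are exact evaluations of the formulas above.
\smallskip

\noindent\textbf{A manipulable market.} Let the day-ahead price be a constant $c_0$. In real time there is a unit of cost $c_0$ and capacity $\bar g$, followed by a peaker of cost $c_0+\theta$ with $\theta>0$. Let $\rho_0$ be uniform on $[0,\bar g]$. Then
\[
\gamma(s)=\theta s\,(1-s/\bar g)\quad\text{for }0<s\le\bar g,
\]
and $\gamma(s)<0$ for larger $s$. So $\gamma^\star=\theta\bar g/4$ for every $n$. By \eqref{eq:gain}, no cartel expects to gain more than this in the unmodified market. The bound $\varepsilon+\tau\ge\gamma^\star$ is therefore attained by $\Pi=0$: below the thresholds of Theorems~\ref{thm:k} and~\ref{thm:exact}, no settlement has a smaller $\varepsilon+\tau$ than doing nothing. With public ownership, Remark~\ref{rem:public} gives $\varepsilon+\tau\ge\theta\bar g/(4r^2)$. Remark~\ref{rem:noise} applies with $L=\theta$.
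\smallskip

\noindent\textbf{The staircase.} For $n=100$, Theorem~\ref{thm:exact} gives the following values.
\begin{center}
\begin{tabular}{lcccccccc}
\toprule
Cartel size $k$ & 1 & 9 & 19 & 20 & 25 & 34 & 49 & 50\\
\midrule
Statistics needed & 2 & 10 & 20 & 24 & 33 & 49 & 50 & 99\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{One sixth of the market.} For $n=276$ and $k=46$, we have $m_0=55$, while $54$ polynomial statistics suffice. For $n=6000$ and $k=1000$, the two numbers are $1199$ and $1167$. If over-reports are allowed in the larger market and demands are bounded away from zero, linear rules need exactly $1200$ statistics, while $1168$ polynomial ones suffice.

\section{Conclusion}

Once penalties are paid back to the participants, deterrence depends on how much the day-ahead operator is told. In a manipulable market with independent demands, the system total cannot support all three objectives even against one prosumer. One more statistic can. Against cartels of $k$ in a large market the number is exactly $k+1$, and zonal meters attain it. When a cartel may comprise a fraction $1/r$ of the market, zonal disclosure is optimal for every $k$ precisely if $r$ is a prime power.
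\smallskip

The lower bounds depend on three modelling choices. The disclosure rule is continuous, since otherwise one extra number could name a deviator. It is known in advance, which excludes random spot checks. And the fines stay among parties who can join a cartel, since an outsider who kept them would make the total sufficient. The polynomial rule is an existence result, with no bound on its degree.
\smallskip

Two questions are not settled here, both for $r$ not a prime power. One is the value of $m^\star$ outside the cases of Theorem~\ref{thm:exact}. For $n=6k$ we know only that it lies between $k+1$ and about $7k/6$. The other is the best dimension of a linear rule when participants can only under-report.

\end{document}
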